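# The sample size needed to test the equality of eigenvalues in a spiked covariance model of arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ centered Gaussian observations of dimension $d$, with no relation imposed between $n$ and $d$. We ask how large $n$ must be to test that some population eigenvalues are equal, uniformly against covariance matrices at relative Frobenius distance $\delta$ from the hypothesis, for $\delta$ below a constant. In a spiked covariance model with $2\le p\le d/2$ spikes and equal noise eigenvalues, testing the equality of the spikes takes of the order of $p^{1/3}/\delta^2$ observations, which can be far fewer than the number of spikes. The order becomes $p^{1/2}/\delta^2$ if the equality of the noise eigenvalues is tested as well. If the noise eigenvalues are unrestricted, $p/\delta^2$ suffices and no smaller power of $p$ does. For fixed $k$, the hypothesis of $k$ eigenvalues with multiplicities $p_1\le\cdots\le p_k$, listed from the largest eigenvalue down, takes of the order of $p_{k-1}^{1/2}p_{k-2}^{1/6}\cdots p_1^{1/(k(k-1))}/\delta^2$ observations. We find the order for every other arrangement of the multiplicities, in a smaller range of $\delta$. Testing that there are at most $k\le d/2$ distinct eigenvalues takes of the order of $d^{1-1/k}/\delta^2$ observations. All constants depend only on $k$ and on the error probability.

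*Key words and phrases.* Principal Component Analysis, spiked covariance model, eigen-inference, multiple eigenvalues, minimax test, HDLSS.

## 1 Introduction

When several eigenvalues of a covariance matrix coincide, Principal Component Analysis identifies only the span of their eigenvectors, and the individual components have no meaning. Testing the equality of eigenvalues is therefore a basic problem of multivariate analysis. The usual tests compare the corresponding sample eigenvalues, so they need at least as many observations as there are eigenvalues to compare. Here we determine how many observations are really needed.

Let $X=[X_1,\dots,X_n]$ have independent $N_d(0,\Sigma)$ columns, and let $\lambda=(\lambda_1\ge\cdots\ge\lambda_d>0)$ be the spectrum of $\Sigma$. The eigenvectors are unknown, so a hypothesis $H$ is a set of spectra. The spiked covariance model with $p$ spikes, and the hypothesis that the spikes are equal, are the sets

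$$\mathcal S_p=\{\lambda_{p+1}=\cdots=\lambda_d\},\qquad \mathcal E_p=\{\lambda_1=\cdots=\lambda_p\}.$$

We write $|\cdot|$ for the Euclidean norm. By the Hoffman–Wielandt inequality, $\operatorname{dist}(\lambda,H)/|\lambda|$ is the Frobenius distance from $\Sigma$ to the hypothesis, divided by $\|\Sigma\|_F$. Fix $\beta\in(0,1/2)$. Given a model $\mathcal M\supset H$, let $n^*(H\mid\mathcal M;\delta)$ be the smallest $n$ for which some test of

$$\lambda\in H\qquad\text{against}\qquad \lambda\in\mathcal M,\quad \operatorname{dist}(\lambda,H)\ge\delta|\lambda|$$

has both error probabilities at most $\beta$, uniformly in $\Sigma$. We write $n^*(H;\delta)$ when $\mathcal M$ contains all spectra.

These hypotheses have been studied in three asymptotic contexts. In the classical one, with $d$ fixed, Anderson (1963) treated a general *pattern* $\mathbf p=(p_1,\dots,p_k)$ of positive integers with sum $d$. The hypothesis $H_{\mathbf p}$ says that the first $p_1$ eigenvalues are equal, the next $p_2$ are equal, and so on.

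In the random matrix context, with $d$ proportional to $n$, Schott (2006) tests the equality of the smallest eigenvalues. Rao et al. (2008) and Qin and Li (2016) use spectral moments for inference on spectra with few distinct values. The optimality results closest to ours concern a null hypothesis with a single eigenvalue. Cai and Ma (2013) obtain the sample size $1/\delta^2$ for testing $\Sigma=I$. Onatski et al. (2013) and Hansen et al. (2026) study optimal power against low rank and dense alternatives, respectively.

In the high dimension, low sample size (HDLSS) context, Bolivar-Cime and Perez-Abreu (2014) take $p<n$ fixed and spikes of order $d^\alpha$ with $\alpha>1$. They show that the ellipticity statistic of the $p$ largest sample eigenvalues gives a test of equal spikes with the correct asymptotic level. The recent preprint arXiv:2612.16989 gives the local power of a test for two leading eigenvalues, when these are separated from the others and the effective rank is $o(n)$. Neither statistic is available when $p>n$.

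We show that the problem of Bolivar-Cime and Perez-Abreu can be solved with $n$ much smaller than $p$, and that its difficulty depends on what is known about the noise. For $2\le p\le d/2$ and $\delta$ below a constant,

$$n^*(\mathcal E_p\cap\mathcal S_p\mid\mathcal S_p;\delta)\asymp\frac{p^{1/3}}{\delta^2},\qquad n^*(\mathcal E_p\cap\mathcal S_p;\delta)\asymp\frac{p^{1/2}}{\delta^2}.$$

With unrestricted noise eigenvalues, $c_kp^{1-1/k}/\delta^2\le n^*(\mathcal E_p;\delta)\le Cp/\delta^2$ for every $k$ and $\delta\le c_k$.

We also solve the problem for Anderson's hypothesis with a fixed number $k$ of blocks. Call a sequence $i_1,\dots,i_l$ in $\{1,\dots,k\}$ *outward* if each term is either smaller than all of its predecessors or larger than all of them. Define

$$\Pi(\mathbf p)=\max_{(i_1,\dots,i_l)\text{ outward}}\ \prod_{j=2}^{l}\Big(\min_{t\le j}p_{i_t}\Big)^{1/(j(j-1))}.\tag{1.1}$$

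We prove that $n^*(H_{\mathbf p};\delta)\asymp\Pi(\mathbf p)/\delta^2$ for $\delta\le c(\min_ip_i/d)^{1/2}$. If $p_1\le\cdots\le p_k$, this holds for all $\delta\le c$, and

$$\Pi(\mathbf p)=p_{k-1}^{1/2}\,p_{k-2}^{1/6}\,p_{k-3}^{1/12}\cdots p_1^{1/(k(k-1))}.$$

The arrangement of the blocks matters. For $b<a$, the pattern $(b,a,a)$ gives $a^{1/2}b^{1/6}$, while $(a,b,a)$ gives $\max(a^{1/2},b^{2/3})$. For the hypothesis of at most $k\le d/2$ distinct eigenvalues the answer is $d^{1-1/k}/\delta^2$, when $\delta\le c$. We know of no earlier minimax results for these hypotheses with $k\ge2$.

Our tests use the unbiased estimators of $\operatorname{tr}\Sigma^l$ found in Chen et al. (2010) for $l\le2$ and in Kong and Valiant (2017) in general. Passing from moments to distances is familiar for finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). The new point is the exact dependence on the multiplicities. For the lower bounds we move the spectrum along curves on which the first power sums are constant, as in Arnold (1986), and bound the Fisher information along the way. One of the two information bounds adapts the Schwinger–Dyson method of Collins et al. (2009). Hierarchies of thresholds for Wishart matrices also appear in Chételat and Wells (2019).

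Section 2 constructs a confidence set for the spectrum and bounds its size. Section 3 produces spectra that the sample cannot distinguish. Section 4 states and proves the results on hypothesis tests.

Unless otherwise indicated, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $k$ and $\beta$. We use the Gaussian Poincaré inequality and the following fact (Davidson and Szarek, 2001, Theorem II.13).

**(G)** If $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix are all within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$.

## 2 Power sums and the population eigenvalues

### 2.1 A confidence set for the spectrum

Let $K=k2^{k+1}$, and let $\mathcal P$ be the space of real polynomials of degree at most $K$. For $1\le l\le K\le n$, let $U_l$ be the average of

$$\operatorname{tr}\big(X_{i_1}X_{i_1}^\top\cdots X_{i_l}X_{i_l}^\top\big)$$

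over all tuples of distinct indices, and put $U_0=d$. For $f=\sum_lb_lx^l\in\mathcal P$, the statistic $U(f)=\sum_lb_lU_l$ is unbiased for $\sum_jf(\lambda_j)$. Write

$$\|f\|_{\mu,\rho}=\max\{|f(z)|:z\in\mathbb C,\ \min_j|z-\mu_j|\le\rho\}.$$

Let $\mathcal C$ be the set of spectra $\mu$ such that

$$\Big|U(f)-\sum_jf(\mu_j)\Big|\le\frac{\varepsilon_0}{2}\,\|f\|_{\mu,\,C_0|\mu|/\sqrt n}\qquad\text{for all }f\in\mathcal P.$$

**Theorem 2.1.** *The constants $\varepsilon_0$ and $C_0$ can be chosen, depending only on $k$ and $\beta$, so that the following holds for $n\ge C$.*

(i) *For every $\Sigma$, the set $\mathcal C$ contains the spectrum of $\Sigma$ with probability at least $1-\beta$.*

(ii) *If $\lambda,\mu\in\mathcal C$ and $\mu\in H_{\mathbf p}$ for a pattern with $k$ blocks, then $|\lambda-\mu|^2\le C\,\Pi(\mathbf p)|\lambda|^2/n$.*

(iii) *Let $k=2$ and $p\le d/2$. If $\lambda,\mu\in\mathcal C\cap\mathcal S_p$ and $\mu\in\mathcal E_p$, then $\operatorname{dist}(\lambda,\mathcal E_p\cap\mathcal S_p)^2\le Cp^{1/3}|\lambda|^2/n$.*

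The proof rests on a variance bound and a deterministic inequality. We denote divided differences by $f[x_1,\dots,x_a]$, and recall that

$$f[x_1,\dots,x_a]=\frac1{2\pi i}\oint\frac{f(z)\,dz}{(z-x_1)\cdots(z-x_a)}.\tag{2.1}$$

**Proposition 2.1.** *Let $r=|\lambda|/\sqrt n$ and $\rho\ge r$. For $f\in\mathcal P$,*

$$\operatorname{Var}U(f)\le C\sum_{a=1}^Kr^{2a}\max_{j_1,\dots,j_a}f'[\lambda_{j_1},\dots,\lambda_{j_a}]^2\le C\,\frac{r^2}{\rho^2}\,\|f\|_{\lambda,\rho}^2.$$

**Proof.** Take $\Sigma$ diagonal and write $X_iX_i^\top=\Sigma+\Delta_i$. The term of degree $a$ in $\Delta$ of $\operatorname{tr}f(\Sigma+\Delta)$ is $F_a(\Delta,\dots,\Delta)$, where

$$F_a(\Delta_1,\dots,\Delta_a)=\frac1a\sum_{j_1,\dots,j_a}f'[\lambda_{j_1},\dots,\lambda_{j_a}](\Delta_1)_{j_1j_2}\cdots(\Delta_a)_{j_aj_1}.$$

This follows from (2.1) by expanding $\log\det(zI-\Sigma-\Delta)$ on a large circle. A symmetrized multilinear form is determined by its diagonal values. Hence $U(f)-EU(f)$ is the sum over $a$ of the averages of $F_a(\Delta_{i_1},\dots,\Delta_{i_a})$ over distinct indices. Terms with different index sets are uncorrelated, so

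$$\operatorname{Var}U(f)\le\sum_a\binom na^{-1}EF_a(\Delta_1,\dots,\Delta_a)^2.$$

The array $(\Delta_i)_{jj'}/\sqrt{\lambda_j\lambda_{j'}}$ has covariance operator at most twice the identity. By independence,

$$EF_a^2\le2^a\sum_{j_1,\dots,j_a} f'[\lambda_{j_1},\dots,\lambda_{j_a}]^2\lambda_{j_1}^2\cdots\lambda_{j_a}^2,$$

which gives the first inequality.

For the second, apply (2.1) to $f'$ on the boundary of the union of the discs of radius $\rho/2$ around the $a$ points. There $|f'|\le2\|f\|_{\lambda,\rho}/\rho$, so the divided difference is at most $C\rho^{-a}\|f\|_{\lambda,\rho}$ in absolute value. □

### 2.2 From power sums to eigenvalues

For two spectra $\lambda,\mu$, put $\nu(f)=\sum_jf(\lambda_j)-\sum_jf(\mu_j)$.

**Proposition 2.2.** *There is $\varepsilon_0=\varepsilon_0(k)\in(0,1/8]$ with the following property. Suppose that $\mu\in H_{\mathbf p}$ and*

$$|\nu(f)|\le\varepsilon_0\max(\|f\|_{\lambda,\rho},\|f\|_{\mu,\rho})\qquad\text{for all }f\in\mathcal P.\tag{2.2}$$

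*Then $|\lambda-\mu|^2\le C\,\Pi(\mathbf p)\rho^2$. If moreover $\mathbf p=(p,d-p)$, $p\le d/2$ and $\lambda\in\mathcal S_p$, then $\operatorname{dist}(\lambda,H_{\mathbf p})^2\le Cp^{1/3}\rho^2$.*

**Proof.** By scaling, assume $\rho=1$. Let $a_i$ be the value of $\mu$ on block $i$. We call these values atoms, and write $D(y)=\min_i|y-a_i|$. The constants below do not depend on $\varepsilon_0$.

*Step 1: localization.* Let $y$ be real, and let $J$ be a collection of atoms at distance at least 1 from $y$. List them as $b_1,b_2,\dots$ by increasing distance from $y$, and put

$$g_{y,J}(z)=\prod_i\Big(\frac{z-b_i}{y-b_i}\Big)^{k2^{i-1}}.$$

If $|z-b_i|\le3$, the quotients with index larger than $i$ are bounded. Those with smaller index are at most $C|y-b_i|$, and the $i$-th is at most $3/|y-b_i|$. The $i$-th exponent exceeds the sum of the earlier ones by $k$. Therefore

$$|g_{y,J}(z)|(1+|z-y|)^k\le C\quad\text{if $z$ is within 3 of }J,\text{ or if }|z-y|\le4.\tag{2.3}$$

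Suppose that some entry $y$ of $\lambda$ has $D(y)\ge1$. Take all the atoms as $J$, write $g=g_{y,J}$, and let $M=\max_jg(\lambda_j)^2\ge1$. If $|z-\lambda_j|\le1$ and $D(\lambda_j)\ge2$, then $|g(z)|\le C|g(\lambda_j)|$. All other points relevant to (2.2) are covered by (2.3). Thus $M\le\nu(g^2)\le C\varepsilon_0M$, which is false for small $\varepsilon_0$. It follows that $D(\lambda_j)<1$ for all $j$, and hence

$$|\nu(f)|\le\varepsilon_0\|f\|_{\mu,2},\qquad f\in\mathcal P.\tag{2.4}$$

*Step 2: counting eigenvalues.* Let $Q$ have only real roots and degree at most $K/2$, with $Q(y)\ne0$. The Chebyshev–Markov–Stieltjes construction gives $f\in\mathcal P$ such that

$$f\le\mathbf 1_{(y,\infty)}\le f+Q^2/Q(y)^2\quad\text{on }\mathbb R.$$

For simple roots, $f$ is the Hermite interpolant of the indicator with double nodes at the roots and a simple node at $y$; see Szegő (1975, Section 3.411). Repeated roots follow by taking a convergent subsequence of such polynomials.

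On the real line $|f|\le1+Q^2/Q(y)^2$. Since the degree is bounded, the maximum of $|f|$ on a disc centered at an atom is at most $C$ times its maximum on the real diameter. Applying (2.4) to both bounding polynomials, we find that the integer $N(y)=\nu(\mathbf 1_{(y,\infty)})$ satisfies

$$|N(y)|\le\frac{\sum_jQ(\mu_j)^2}{Q(y)^2}+C\varepsilon_0\Big(1+\frac{\|Q\|_{\mu,2}^2}{Q(y)^2}\Big).\tag{2.5}$$

If $D(y)\ge1$, take $Q=g_{y,J}$ with $J$ consisting of all the atoms. For small $\varepsilon_0$ this gives $N(y)=0$.

*Step 3: the role of the multiplicities.* Fix an atom $a$. Call an atom *near* if it is within 2 of $a$, and let $J$ consist of the others. We select near atoms by a weighted form of the rule of Leja (1957). Start with $\pi_0=1$, and put

$$h_l=\max_{a_i\text{ near}}p_i\,\pi_l(a_i)^2.$$

If $h_l\ge1$, select a maximizing atom $a_i$ and set $\pi_{l+1}(z)=(z-a_i)\pi_l(z)$. Otherwise stop and set $L=l$. Then $1\le L\le k$, and the selected atoms are distinct points. Define

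$$Q_l=g_{a,J}\,\pi_l/\sqrt{\max(h_l,1)},\qquad0\le l\le L.$$

These polynomials have degree at most $K/2$. By (2.3) and the definition of $h_l$, they satisfy $\|Q_l\|_{\mu,2}\le C$ and $\sum_jQ_l(\mu_j)^2\le C$. Hence (2.4) and (2.5) give

$$\sum_jQ_l(\lambda_j)^2\le C,\qquad|N(y)|\,Q_l(y)^2\le C\quad\text{for }|y-a|\le1.\tag{2.6}$$

We claim that

$$D(y)^2\le C\,\Pi(\mathbf p)\max_lQ_l(y)^2\qquad\text{for }|y-a|\le1.\tag{2.7}$$

Assume $D(y)>0$ and put $w=\min_l\max(h_l,1)/\pi_l(y)^2$. Since $|g_{a,J}(y)|\ge c$, we have $\max_lQ_l(y)^2\ge c/w$. Rank the selected atoms by their distances $\theta_1\le\cdots\le\theta_L$ from $y$, and let $m_1,\dots,m_L$ be the corresponding block sizes. In this order their indices form an outward sequence.

Let $T$ be the set of ranks of the atoms selected before the atom of rank $j$. The definition of $w$ gives

$$w\prod_{t\in T}\theta_t^2\le m_j\prod_{t\in T}(\theta_j+\theta_t)^2\le4^km_j\prod_{t\in T}\max(\theta_j,\theta_t)^2.$$

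Cancel the factors with $t>j$, and multiply the left side by $(\theta_t/\theta_j)^2\le1$ for each $t<j$ not in $T$. We obtain

$$F_j:=w\prod_{t<j}(\theta_t/\theta_j)^2\le4^km_j.$$

The sequence $F_j$ is nonincreasing, so $F_j\le4^k\min_{t\le j}m_t$.

Now put $E_j=w\theta_1^2\cdots\theta_j^2$. Since $E_j=F_j\theta_j^{2j}$ and $E_{j-1}=F_j\theta_j^{2j-2}$,

$$E_{j-1}^{1/(j-1)}=F_j^{1/(j(j-1))}E_j^{1/j},\qquad 2\le j\le L.$$

The stopping rule gives $E_L=w\pi_L(y)^2\le1$. Therefore $wD(y)^2\le E_1\le4^k\Pi(\mathbf p)$, and (2.7) follows.

*Step 4: the first assertion.* Summing (2.7) over the entries of $\lambda$ close to each atom, and using (2.6), gives $\sum_jD(\lambda_j)^2\le C\Pi(\mathbf p)$. The same two inequalities and Step 2 give $|N(y)|D(y)^2\le C\Pi(\mathbf p)$ for all real $y$.

Let $\tilde\lambda_j$ be the atom nearest to $\lambda_j$, choosing the lower one in a tie. Consider a gap between consecutive atoms, with midpoint $y$ and length $2D(y)$. Both $\tilde\lambda$ and $\mu$ are ordered, so this gap separates $\tilde\lambda_j$ from $\mu_j$ for exactly $|N(y)|$ indices. Summing over the gaps,

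$$|\tilde\lambda-\mu|^2\le4k\sum_y|N(y)|D(y)^2\le C\Pi(\mathbf p).$$

The triangle inequality proves the first assertion.

*Step 5: the spiked model.* Write $\tau\ge\sigma$ for the two atoms and put $\theta=\tau-\sigma$. Replacing $\lambda_1,\dots,\lambda_p$ by their mean produces an element of $H_{\mathbf p}$. It is therefore enough to find a number $u$ with $\sum_{i\le p}(\lambda_i-u)^2\le Cp^{1/3}$.

If $\theta\ge2$, Steps 1 and 2 show that $\lambda_1,\dots,\lambda_p$ are within 1 of $\tau$. Applying (2.4) to $(x-\tau)^2(x-\sigma)^2/\theta^2$ gives $\sum_{i\le p}(\lambda_i-\tau)^2\le C$.

If $\theta<2$, then (2.4) gives $\sum_j(\lambda_j-\sigma)^2\le p\theta^2+C$. This suffices when $\theta\le p^{-1/3}$. Otherwise put $t=\tau-\lambda_d$. The last bound and $d-p\ge p$ give $t\le C\theta$. Also $t>0$, since otherwise $\nu(x-\sigma)\ge(d-p)\theta\ge1$, contrary to (2.4) for small $\varepsilon_0$. The cubic

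$$f(x)=(x-\tau)^2\Big(x-\lambda_d+\frac{\theta^2}{t+\theta}\Big)$$

takes the same value $t^2\theta^2/(t+\theta)$ at $\sigma$ and at $\lambda_d$. The noise eigenvalues thus cancel in $\nu(f)$, and

$$C\ge\nu(f)=\sum_{i\le p}f(\lambda_i)\ge c\theta\sum_{i\le p}(\lambda_i-\tau)^2.$$

Since $1/\theta<p^{1/3}$, the proof is complete. □

**Proof of Theorem 2.1.** Take $\varepsilon_0$ from Proposition 2.2. The variables $U(f)-EU(f)$ span a space of dimension at most $K$. If $(e_i)$ is an orthonormal basis of it, then almost surely

$$|U(f)-EU(f)|^2\le\operatorname{Var}U(f)\sum_ie_i^2\qquad\text{for all }f\in\mathcal P.$$

Markov's inequality and Proposition 2.1 with $\rho=C_0r$ give (i), if $C_0$ is large.

If $\lambda,\mu\in\mathcal C$, then (2.2) holds with $\rho=C_0M/\sqrt n$, where $M=\max(|\lambda|,|\mu|)$. For $n\ge C_0^2$, the choice $f=x^2$ gives $\big||\lambda|^2-|\mu|^2\big|\le4\varepsilon_0M^2$. Hence $M^2\le2|\lambda|^2$, and Proposition 2.2 gives (ii) and (iii). □

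**Remark 2.1.** Normality was used only to bound a covariance operator in Proposition 2.1. Theorem 2.1 therefore holds for $X_i=\Sigma^{1/2}z_i$ with independent, identically distributed isotropic $z_i$, provided $\operatorname{Var}(z_i^\top Mz_i)\le\kappa\|M\|_F^2$ for all matrices $M$. The constants then depend on $\kappa$. This covers independent principal component scores with uniformly bounded fourth moments.

## 3 Spectra that the sample cannot distinguish

Let $\bar P_\lambda$ be the law of $X$ when $\Sigma=O\operatorname{diag}(\lambda)O^\top$ and $O$ is a Haar distributed orthogonal matrix. In this section the coordinates of $\lambda$ need not be ordered.

Consider a continuous path $x(s)\in\mathbb R^d$, $0\le s\le s_0\le1$, which is continuously differentiable for $s>0$. We make the following assumptions, for some $b\ge2$.

(a) $\max_j|x_j(s)|\le b$ and $|\dot x(s)|^2\le bd/s$.

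(b) At least $d/b$ of the coordinates are the same function of $s$.

(c) There are $m$ coordinates $x_{j_1},\dots,x_{j_m}$, with $2\le m\le b$, which take distinct values for $s>0$ and satisfy, for every smooth $f$,

$$\frac{d}{ds}\sum_jf(x_j(s))=f'[x_{j_1}(s),\dots,x_{j_m}(s)].$$

Assumption (c) implies that the power sums of degree less than $m$ are constant along the path.

**Theorem 3.1.** *Assume* (a)–(c). *Let $\eta=\varepsilon\sqrt{d/n}$ and $\lambda_j(s)=1+\eta x_j(s)$, and suppose that*

$$\min_j\lambda_j(s)\ge1/2,\qquad|\lambda(s)|^2\le4d\qquad\text{for all }s.\tag{3.1}$$

*There are constants $c,C$, depending only on $b$, such that for all $n$, $d$ and $0<\varepsilon\le c$,*

$$\|\bar P_{\lambda(0)}-\bar P_{\lambda(s_0)}\|_{TV}\le C\varepsilon.$$

In Sections 3.1 and 3.2 the constants depend only on $b$.

### 3.1 Dimension larger than the sample size

**Proof of Theorem 3.1 when $n\le c_1d$, for a small constant $c_1$.** Under $\bar P_\lambda$ the law of $X$ is invariant under left multiplication by orthogonal matrices. Hence the dual matrix $G=X^\top X$ is sufficient. We may write $G=\sum_j\lambda_jz_jz_j^\top$ with independent $z_j\sim N_n(0,I)$. For nonnegative definite $T$,

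$$\mathcal L_s(T):=Ee^{-\operatorname{tr}TG}=\prod_j\det(I+2\lambda_jT)^{-1/2}.$$

Assumption (c) gives

$$\frac d{ds}\mathcal L_s(T)=2^{m-1}\eta^m\,\mathcal L_s(T)\operatorname{tr}\prod_{i=1}^m\big[-T(I+2\lambda_{j_i}T)^{-1}\big].\tag{3.2}$$

We will represent each factor by a separate, independent part of $G$.

Let $\kappa$ be the common eigenvalue supplied by (b). By (3.1), $\kappa\asymp1$. Among its indices choose $2m$ disjoint groups of size $q\asymp d$, avoiding $j_1,\dots,j_m$. They contribute to $G$ the terms $\kappa W_i$ and $\kappa W_i'$, $1\le i\le m$, where the $W_i,W_i'$ are independent $n\times n$ Wishart matrices with $q$ degrees of freedom and scale $I$. Define

$$V_i=\frac{I-(q-n-1)W_i^{-1}}{2\kappa},\qquad R_i=E\big[z_{j_i}z_{j_i}^\top\bigm|\lambda_{j_i}z_{j_i}z_{j_i}^\top+\kappa W_i'\big].$$

These $2m$ matrices are independent, and remain so under the probability measure with density $e^{-\operatorname{tr}TG}/\mathcal L_s(T)$. Under that measure $W_i$ has scale $(I+2\kappa T)^{-1}$, so $V_i$ has mean $-T$. Also $R_i$ has the same mean as $z_{j_i}z_{j_i}^\top$, namely $(I+2\lambda_{j_i}T)^{-1}$. Thus (3.2) equals $E[S_se^{-\operatorname{tr}TG}]$, where

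$$S_s=2^{m-1}\eta^m\operatorname{tr}(V_1R_1\cdots V_mR_m).$$

Integrate in $s$ and use the uniqueness of Laplace transforms of finite signed measures. The total variation distance is then at most $\int_0^{s_0}E|S_s|\,ds$.

The entries of $V_i$ have mean zero and variance at most $C/q$, by the inverse Wishart moment formulas (von Rosen, 1988). We next show that

$$E\|R_i\|_F^2\le Cn.\tag{3.3}$$

Put $\xi=\lambda_{j_i}/\kappa\ge c$ and $\bar\xi=\max(\xi,1)$. If $c_1$ and $\varepsilon$ are small, then $13\bar\xi\le\sqrt{q/n}$. Realize $\xi z_{j_i}z_{j_i}^\top+W_i'$ as $Y^\top Y$, where $u$ is uniform on the unit sphere of $\mathbb R^{q+1}$ and, given $u$, the $n$ columns of $Y$ are independent $N(0,I+(\xi-1)uu^\top)$. Then $z_{j_i}=Y^\top u/\sqrt\xi$. By Jensen's inequality it suffices to prove (3.3) for

$$R=\xi^{-1}Y^\top E[uu^\top\mid Y]\,Y.$$

Use an eigenbasis of $YY^\top$, with nonzero eigenvalues $\ell_1\ge\cdots\ge\ell_n$. Given $Y$, the vector $u$ has density proportional to $\exp(\sum_{a\le n}\gamma_au_a^2/2)$, where $\gamma_a=(1-1/\xi)\ell_a$. Write $\langle\cdot\rangle$ for this conditional expectation. The eigenvalues of $R$ are $\ell_a\langle u_a^2\rangle/\xi$. For $a\le n<j$, integration by parts along rotations of the $(a,j)$ plane gives

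$$\langle u_a^2\rangle=\langle u_j^2\rangle+\gamma_a\langle u_a^2u_j^2\rangle.$$

Summing over $j$, we get $(q+1-n-\max(\gamma_a,0))\langle u_a^2\rangle\le1$.

By (G), with probability at least $1-4e^{-n/2}$,

$$\ell_1\le(\sqrt q+2\sqrt n)^2+9\xi n\le q+5\sqrt{nq}.$$

On this event the coefficient of $\langle u_a^2\rangle$ is at least $q/\bar\xi-6\sqrt{nq}\ge q/(2\bar\xi)$. Hence the operator norm of $R$ is at most $4\bar\xi/\xi\le C$. The complementary event contributes at most $Cn^2e^{-n/4}$ to $E\|R\|_F^2$, by the Cauchy–Schwarz and Jensen inequalities. This proves (3.3).

Finally, each of the $2m$ matrices has a law invariant under orthogonal conjugation. For such a symmetric matrix $M$, the operator $E(M\otimes M)$ acts as the scalar $E\|M\|_F^2/n$ on multiples of $I$. On traceless symmetric matrices and on antisymmetric matrices it acts as the scalars $EM_{11}M_{22}\pm EM_{12}^2$. These last two scalars are $O(1/q)$ for $V_i$, and $O(1)$ for $R_i$ by (3.3). The expected square of the trace of a product of independent matrices is the trace of the product of these operators. Since $m\ge2$,

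$$ES_s^2\le C\eta^{2m}\big[(n/q)^m+n^2q^{-m}\big]\le C\varepsilon^{2m}.\qquad\square$$

### 3.2 Sample size comparable to or larger than the dimension

Here the Wishart pieces used above may be singular, and we work with the conditional law of $O$ instead.

**Proposition 3.1.** *Let $B,F$ be real diagonal $d\times d$ matrices with $\|B\|\le1$, $\|F\|_F^2\le d$ and $|\operatorname{tr}FB^l|\le1$ for all $l\ge0$. Let $0\le t\le1/1600$. For symmetric $A$, let $\Psi(A)$ be the mean of $\operatorname{tr}(AOFO^\top)$ under the probability measure proportional to $\exp\{td\operatorname{tr}(AOBO^\top)\}\,dO$. If $\|A\|,\|A'\|\le1$, then*

$$d\,|\Psi(A)-\Psi(A')|\le C\Big(1+\sum_{l\ge1}10^{-l}\,|\operatorname{tr}A^l-\operatorname{tr}A'^l|\Big),$$

*with an absolute constant $C$.*

**Proof.** The assertion is trivial for $d\le2$. Since $B$ and $F$ are diagonal, we may integrate over $SO(d)$. Put $\tilde B=OBO^\top$ and $\tilde F=OFO^\top$. We consider words $w$ in the letters $A,\tilde B,\tilde F$ containing $\tilde F$ at most once. They satisfy $|\operatorname{tr}w|\le d$. Let $T(w)$ be the mean of $\operatorname{tr}w$.

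In the Frobenius metric, $SO(d)$ has Ricci curvature $(d-2)/4$, while the Hessian of the exponent has norm at most $4td$. The Bakry–Émery criterion gives a Poincaré inequality with constant $C/d$; see Anderson et al. (2010, Section 4.4.2 and Appendix F). For a word of length $l$, the gradient of $\operatorname{tr}w$ has norm at most $2l\sqrt d$. Thus $\operatorname{Var}(\operatorname{tr}w)\le Cl^2$.

Suppose that $w$ contains $A$ and some other letter. After a cyclic shift, it ends with $A$ and starts with another letter. Differentiate the entry $w_{ij}$ along $O\mapsto e^{hE_{ij}}O$, where $E_{ij}=e_ie_j^\top-e_je_i^\top$. Integrate by parts and sum over $i,j$, using

$$\sum_{i,j}(uE_{ij}v)_{ij}=\operatorname{tr}u\operatorname{tr}v-\operatorname{tr}(uv^\top).$$

Insertion of $E_{ij}$ before the first letter contributes $(d-1)\operatorname{tr}w$, and there is no insertion after the last letter. With the variance bound, we obtain

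$$T(w)=\frac1d\sum_{w=uv}\epsilon_{u,v}\big[T(u)T(v)-T(uv^\top)\big]+\frac{T(w)}d-2t\big[T(w\tilde BA)-T(wA\tilde B)\big]+O\Big(\frac{l^3}d\Big).\tag{3.4}$$

Here $u,v$ are nonempty, $v^\top$ is the reversed word, and $\epsilon_{u,v}\in\{0,\pm1\}$ depends only on the letters next to the cut.

Let $T'$ correspond to $A'$. Taking maxima over words of length $l$, define

$$\alpha_l=\max_{w\ni\tilde F}|T(w)|,\qquad\omega_l=\max_{w\not\ni\tilde F}|T(w)-T'(w)|,\qquad\zeta_l=d\max_{w\ni\tilde F}|T(w)-T'(w)|.$$

By (3.4), each of these three sequences satisfies

$$y_l\le2\sum_{j<l}y_j+\frac ld\,y_l+4t\,y_{l+2}+Cl^3+e_l,$$

with, respectively,

$$e_l=1,\qquad e_l=|\operatorname{tr}A^l-\operatorname{tr}A'^l|,\qquad e_l=2\sum_{j<l}\alpha_j\omega_{l-j}.$$

The words not covered by (3.4) have deterministic traces, and are accounted for by $e_l$.

All three sequences are bounded by $2d^2$, so $ly_l/d\le y_l/4+8l^2$. Write $\|y\|_*=\sum_l10^{-l}y_l$, which is finite. Then

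$$\|y\|_*\le\Big(\frac29+\frac14+400t\Big)\|y\|_*+C+\|e\|_*,$$

and hence $\|y\|_*\le C(1+\|e\|_*)$. Apply this first to $\alpha$ and $\omega$, and then to $\zeta$, for which $\|e\|_*\le2\|\alpha\|_*\|\omega\|_*$. The left side of the assertion is at most $\zeta_2\le100\|\zeta\|_*$. □

**Proof of Theorem 3.1 when $n>c_1d$.** Replacing $n$ by $\max(n,d)$, with $\eta$ fixed, can only increase the distance, and it changes $\varepsilon$ by a bounded factor. So assume $n\ge d$ and $b\varepsilon\le1/4$. Put

$$\varphi(z)=\frac z{4b(1+\eta z)},\qquad B=\operatorname{diag}\varphi(x_j(s)),\qquad A=\frac{XX^\top-nI}{11\sqrt{nd}},\qquad t=22b\varepsilon.$$

Since $\Sigma^{-1}=I-4b\eta\,OBO^\top$, the density of $\bar P_{\lambda(s)}$ with respect to the standard Gaussian law is a function of $s$ times

$$\int\exp\{td\operatorname{tr}(AOBO^\top)\}\,dO.$$

We have $|\varphi|\le1$ on $|z|\le2b$. By (c) and (2.1),

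$$|\operatorname{tr}\dot BB^l|=\big|(\varphi^l\varphi')[x_{j_1},\dots,x_{j_m}]\big|\le C\qquad\text{for all }l\ge0.$$

Together with (a), this shows that $F=c_2\sqrt s\,\dot B$ satisfies the assumptions of Proposition 3.1 for a constant $c_2$. The score at $s$ is

$$S_s=\frac{td}{c_2\sqrt s}\big(\Psi(A)-E\Psi(A)\big).$$

Let $A'$ be an independent copy of $A$. By (G), $P(\|A\|>1)\le2e^{-d/2}$ and $E\|A\|^4\le C$. Since $|\Psi(A)|\le d\|A\|$, the event $\max(\|A\|,\|A'\|)>1$ contributes at most $Cd^4e^{-d/4}\le C$ to $d^2E(\Psi(A)-\Psi(A'))^2$.

On the complementary event we apply Proposition 3.1. There $\operatorname{tr}A^l=\operatorname{tr}\chi(A)^l$, where $\chi(x)=\max(-1,\min(x,1))$. The function $\chi^l$ is $l$-Lipschitz, so the Gaussian Poincaré inequality gives

$$\operatorname{Var}\operatorname{tr}\chi(A)^l\le Cl^2\,E\|X\|_F^2/(nd)\le Cl^2.$$

It follows that $d^2\operatorname{Var}\Psi(A)\le C$. Hence $E|S_s|\le C\varepsilon/\sqrt s$, and integration over $s$ finishes the proof. □

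### 3.3 Construction of the paths

Let $w_1\ge\cdots\ge w_l\ge2$ be integers, with $l\le k$. Define

$$\theta_l=w_l^{-1/(2l)},\qquad\theta_j=\theta_{j+1}(w_{j+1}/w_j)^{1/(2j)}\quad(j<l).$$

Then $\theta_1\le\cdots\le\theta_l\le1$, and direct calculation gives

$$w_j\theta_j^{2j}\prod_{i>j}\theta_i^2=1,\qquad w_j\theta_j^2\le w_1\theta_1^2=\prod_{i=2}^lw_i^{1/(i(i-1))}.\tag{3.5}$$

**Proposition 3.2.** *Let $a_j=\pm j\theta_j$, with arbitrary signs, and let $w_j'=\lfloor w_j/2\rfloor$. There are $s_0=s_0(k)\in(0,1]$ and functions $x_j^\pm(s)$ on $[0,s_0]$, starting at $a_j$, such that*

$$|x_j^\pm-a_j|\le\theta_j/4,\qquad x_j^+-x_j^-\asymp\theta_j\sqrt s,\qquad|\dot x_j^\pm|\le C\theta_j/\sqrt s,$$

*and, for every smooth $f$,*

$$\frac d{ds}\sum_jw_j'\big[f(x_j^+)+f(x_j^-)\big]=f'[x_1^+,x_1^-,\dots,x_l^+,x_l^-].$$

**Proof.** Write $x_j^\pm=u_j\pm\sqrt{v_j}$ and $g_j(x)=\prod_{i\ne j}((x-u_i)^2-v_i)^{-1}$. Starting from $u_j=a_j$ and $v_j=0$, solve

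$$\dot u_j=\frac{g_j(x_j^+)-g_j(x_j^-)}{4w_j'\sqrt{v_j}},\qquad\dot v_j=\frac{g_j(x_j^+)+g_j(x_j^-)}{2w_j'}.\tag{3.6}$$

The right sides are even in $\sqrt{v_j}$, and hence analytic at $v_j=0$.

Let $I_j=[a_j-\theta_j/4,a_j+\theta_j/4]$. For $i<j$, points of $I_i$ and $I_j$ are at distance $\asymp\theta_j$. As long as each pair stays in its interval, (3.5) gives $g_j\asymp w_j\theta_j^2$ and $|g_j'|\le Cw_j\theta_j$ on $I_j$. Then $\dot v_j\asymp\theta_j^2$ and $|\dot u_j|\le C\theta_j$. So the pairs stay in their intervals up to a time $s_0(k)$, and the three estimates hold.

Equations (3.6) say that $w_j'\dot x_j^\pm=\pm g_j(x_j^\pm)/(2\sqrt{v_j})$. This is the coefficient of $f'(x_j^\pm)$ in the divided difference, which proves the identity. □

We use the proposition as follows. Start from a vector with at most $k+1$ distinct values, all in $[-k-1,k+1]$, having at least $w_j$ coordinates equal to $a_j$. Move $w_j'$ of these along $x_j^+$ and $w_j'$ along $x_j^-$, and keep all other coordinates fixed. The resulting path satisfies (a)–(c) with $m=2l$ and $b=b(k)$. In particular, $|\dot x|^2\le Cw_1\theta_1^2/s\le Cd/s$ by (3.5).

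## 4 Eigen-inference

Both halves of each result are obtained by a fixed procedure.

For an upper bound, reject $H$ when $\mathcal C\cap H$ is empty. By Theorem 2.1(i) this test has level $\beta$. If the true spectrum lies in $\mathcal C$ and the test accepts, then part (ii) or (iii) of that theorem bounds its distance to $H$.

For a lower bound, suppose that we have a path satisfying (a)–(c) and a number $\Gamma\ge1$. Suppose also that the ordered spectra $\lambda(s)=1+\eta x(s)$ lie in the model and satisfy

$$\lambda(0)\in H,\qquad\operatorname{dist}(\lambda(s_0),H)^2\ge c\,\eta^2\Gamma.\tag{4.1}$$

Take $\eta=C_1\delta\sqrt{d/\Gamma}$ with $C_1$ large. If (3.1) holds, then $\lambda(s_0)$ belongs to the alternative. Theorem 3.1 applies with $\varepsilon=C_1\delta\sqrt{n/\Gamma}$. For $n\le c\Gamma/\delta^2$ it bounds the total variation distance by less than $1-2\beta$, so no test has both errors at most $\beta$. Hence $n^*\ge c\Gamma/\delta^2$. Condition (3.1) holds for all $\delta\le c$ whenever

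$$\min_jx_j(s)\ge0,\qquad|x(s)|^2\le C\Gamma.\tag{4.2}$$

### 4.1 Hypothesis tests for a pattern of multiplicities

**Theorem 4.1.** *Let $\mathbf p=(p_1,\dots,p_k)$ be a pattern with some $p_i\ge2$, and let $\Pi(\mathbf p)$ be given by* (1.1).

(i) *For $0<\delta\le1$, we have $n^*(H_{\mathbf p};\delta)\le C\,\Pi(\mathbf p)/\delta^2$.*

(ii) *For $0<\delta\le c(\min_ip_i/d)^{1/2}$, we have $n^*(H_{\mathbf p};\delta)\ge c\,\Pi(\mathbf p)/\delta^2$. If $p_1\le\cdots\le p_k$, this holds for all $0<\delta\le c$.*

(iii) *Let $\mathcal D_k$ be the set of spectra with at most $k$ distinct values. If $d\ge2k$ and $0<\delta\le c$, then $n^*(\mathcal D_k;\delta)\asymp d^{1-1/k}/\delta^2$.*

**Proof.** Part (i) follows from Theorem 2.1(ii). So does the upper bound in (iii), because $\mathcal C$ does not depend on the pattern and $\Pi(\mathbf p)\le d^{1-1/k}$.

For (ii), take a maximizing outward sequence in (1.1) and put $w_j=\min_{t\le j}p_{i_t}$. Discard the terms with $w_j=1$. If none remain, use a single block of size at least 2 instead. By (3.5), $w_1\theta_1^2=\Pi(\mathbf p)=:\Gamma$.

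Place block $i_j$ at $j\theta_j$ if $i_j\le i_1$, and at $-j\theta_j$ otherwise. These blocks are in the correct order because the sequence is outward. Place the remaining blocks, in the correct order, at distinct points of $[-(k+1)\theta_l,(k+1)\theta_l]$ outside the intervals $I_j$.

Along the path of Proposition 3.2, different blocks never cross. At time $s_0$, block $i_1$ contains two groups of $w_1'$ coordinates at distance at least $c\theta_1$ from each other. This gives (4.1). By (3.5),

$$\eta^2\max_jx_j^2\le C\eta^2\theta_l^2\le C\eta^2\Gamma/w_l\le C\delta^2d/\min_ip_i.$$

Thus (3.1) holds in the stated range of $\delta$.

If $p_1\le\cdots\le p_k$, use the sequence $k,k-1,\dots$. Then all positions are positive, $w_j=p_{i_j}$, and the discarded blocks have size one. Hence (4.2) holds by (3.5).

For the lower bound in (iii), take $l=k$ and $w_j=\lfloor d/k\rfloor$. All the $\theta_j$ then equal some $\theta\asymp d^{-1/(2k)}$. Distribute the coordinates as evenly as possible over $\theta,2\theta,\dots,k\theta$. At time $s_0$ there are $2k$ values, at least $c\theta$ apart, each of multiplicity at least $cd$. Any set of $k$ numbers misses one of them by at least $c\theta/2$. So (4.1) and (4.2) hold with $\Gamma=d^{1-1/k}$. □

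### 4.2 Hypothesis tests for the $p$ largest population eigenvalues

**Theorem 4.2.** *Let $2\le p\le d/2$. With constants depending only on $\beta$, the following holds for $0<\delta\le c$.*

(i) *$n^*(\mathcal E_p\cap\mathcal S_p\mid\mathcal S_p;\delta)\asymp p^{1/3}/\delta^2$.*

(ii) *$n^*(\mathcal E_p\cap\mathcal S_p;\delta)\asymp p^{1/2}/\delta^2$.*

(iii) *$n^*(\mathcal E_p;\delta)\le Cp/\delta^2$. Moreover, for every $k$ there is $c_k>0$, depending only on $k$ and $\beta$, such that $n^*(\mathcal E_p;\delta)\ge c_kp^{1-1/k}/\delta^2$ for $\delta\le c_k$.*

**Proof.** Part (ii) is Theorem 4.1 for the pattern $(p,d-p)$.

The upper bound in (i) follows from Theorem 2.1(iii). For the lower bound we need a path that keeps the noise eigenvalues equal. Put $\theta=p^{-1/3}$, and start with $p$ coordinates at $\theta$ and $d-p$ coordinates at $x_0=0$. Move two groups of $\lfloor p/2\rfloor$ spikes to $x^\pm=u\pm\sqrt v$ according to (3.6), with $g(x)=1/(x-x_0)$. Move all the noise coordinates together, according to

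$$\dot x_0=\frac1{(d-p)\,((x_0-u)^2-v)}.$$

Then (c) holds with the three nodes $x_0,x^+,x^-$. While all coordinates stay within $\theta/4$ of their starting points, we have $g\asymp1/\theta=p\theta^2$ on $[3\theta/4,5\theta/4]$. Hence

$$\dot v\asymp\theta^2,\qquad|\dot u|\le C\theta,\qquad0<\dot x_0\le Cp\theta/d.$$

The path therefore exists up to a constant time $s_0$ and lies in $\mathcal S_p$. It satisfies (a), (b), (4.1) and (4.2) with $\Gamma=p\theta^2=p^{1/3}$. This proves (i).

The same path gives the lower bound in (iii) when $p<2k$. For $p\ge2k$, use Proposition 3.2 with $l=k$ and $w_j=w=\lfloor p/k\rfloor$, so that $\theta_j=\theta=w^{-1/(2k)}$. Put $p$ coordinates at $k\theta$, put $w$ coordinates at each of $\theta,\dots,(k-1)\theta$, and put the others at 0. This is possible because $2p\le d$. The top block splits by an amount of order $\theta$, so (4.1) and (4.2) hold for $H=\mathcal E_p$ with $\Gamma=p^{1-1/k}$.

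It remains to prove the upper bound in (iii). Let $\ell_j$ be the $j$-th eigenvalue of $XX^\top/n$, and let $r=|\lambda|/\sqrt n$. In the spirit of the noise reduction method of Yata and Aoshima (2012), put

$$\hat\lambda_j=\max(\ell_j-U_1/n,\,0).$$

We claim that, for each $j$, $|\hat\lambda_j-\lambda_j|\le Cr$ with probability at least $1-\beta/3$. Since $\operatorname{Var}(U_1/n)\le2r^2$, we may replace $U_1$ by $\operatorname{tr}\Sigma$. Take $\Sigma$ diagonal. Each probabilistic bound below holds with probability as close to one as required when $C$ is large.

*Upper estimate.* Let $\Lambda=\operatorname{diag}(\lambda_j,\dots,\lambda_d)$, and let $Y=\Lambda^{1/2}Z$ consist of rows $j,\dots,d$ of $X$. By interlacing, $n\ell_j\le\|Y\|^2$. Gaussian comparison (Gordon, 1985) gives

$$E\|Y\|\le E\max_{|u|=1}\big(|h|\,|\Lambda^{1/2}u|+g^\top\Lambda^{1/2}u\big),$$

where $g$ and $h$ are independent standard Gaussian vectors and $h\in\mathbb R^n$. Put $z=\lambda_j+r$. For a unit vector $u$ we have $z=|\Lambda^{1/2}u|^2+\sum_{i\ge j}(z-\lambda_i)u_i^2$. The Cauchy–Schwarz inequality therefore yields

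$$(E\|Y\|)^2\le z\Big(n+\sum_{i\ge j}\frac{\lambda_i}{z-\lambda_i}\Big)\le n(\lambda_j+2r)+\operatorname{tr}\Sigma.$$

The Poincaré inequality gives $\operatorname{Var}\|Y\|\le\lambda_j\le nr$ and $\operatorname{Var}(\|Y\|^2)\le4E\|\Lambda Z\|_F^2\le4n^2r^2$. Hence $\ell_j\le\lambda_j+\operatorname{tr}\Sigma/n+Cr$.

*Lower estimate.* If $j>n$, then $\lambda_j\le r$ and there is nothing to prove. Let $j\le n$, and write $X^\top X=\sum_i\lambda_iz_iz_i^\top$. By (G), the $j$-th eigenvalue of $n^{-1}\sum_{i\le j}\lambda_iz_iz_i^\top$ is at least

$$\lambda_j-C\lambda_j\sqrt{j/n}\ge\lambda_j-Cr.$$

Bernstein's inequality on a $1/4$-net of the sphere gives

$$\Big\|\sum_{i>n}\lambda_i(z_iz_i^\top-I)\Big\|\le C\big(\sqrt n\,|\lambda|+n\max_{i>n}\lambda_i\big)\le Cnr,$$

the sum being empty if $d\le n$. Since $\sum_{i\le n}\lambda_i\le nr$, Weyl's inequality gives $\ell_j\ge\lambda_j+\operatorname{tr}\Sigma/n-Cr$. This proves the claim.

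By Proposition 2.1, $\operatorname{Var}U_2\le C|\lambda|^4/n$. So for $n\ge C$ we have $r^2/2\le U_2/n\le2r^2$ with probability at least $1-\beta/3$. Reject when $(\hat\lambda_1-\hat\lambda_p)^2>C_2U_2/n$. For large $C_2$ this test has level $\beta$. Under the alternative,

$$p(\lambda_1-\lambda_p)^2\ge\operatorname{dist}(\lambda,\mathcal E_p)^2\ge\delta^2nr^2.$$

The test therefore rejects with probability at least $1-\beta$ once $n\ge Cp/\delta^2$. □

**Remark 4.1.** These sample sizes are worst cases over the unknown values of the eigenvalues. The hard null hypothesis in Theorem 4.2(i) has spikes $\tau$ and noise level $\sigma$ with $(\tau-\sigma)/\sigma\asymp\delta\sqrt{d/p}$. Such spikes are weaker than those of order $d^\alpha$, $\alpha>1$, considered by Bolivar-Cime and Perez-Abreu (2014). Our upper bounds hold for spikes of every size, but we do not claim that they are sharp at each individual null spectrum.

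## References

Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge: Cambridge University Press.

Anderson, T. W. (1963). Asymptotic theory for principal component analysis. *The Annals of Mathematical Statistics* **34**, 122–148.

Arnold, V. I. (1986). Hyperbolic polynomials and Vandermonde mappings. *Functional Analysis and Its Applications* **20**, 125–127.

arXiv:2612.16989 (2026). Spectral reduction of sample covariance matrices and applications to principal component analysis. Preprint.

Bolivar-Cime, A. and Perez-Abreu, V. (2014). PCA and eigen-inference for a spiked covariance model with largest eigenvalues of same asymptotic order. *Brazilian Journal of Probability and Statistics* **28**, 255–274.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19**, 2359–2388.

Chen, S. X., Zhang, L.-X. and Zhong, P.-S. (2010). Tests for high-dimensional covariance matrices. *Journal of the American Statistical Association* **105**, 810–819.

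Chételat, D. and Wells, M. T. (2019). The middle-scale asymptotics of Wishart matrices. *The Annals of Statistics* **47**, 2639–2670.

Collins, B., Guionnet, A. and Maurel-Segala, E. (2009). Asymptotics of unitary and orthogonal matrix integrals. *Advances in Mathematics* **222**, 172–215.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1**, 317–366. Amsterdam: North-Holland.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics* **50**, 265–289.

Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *The Annals of Statistics* **46**, 2844–2870.

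Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *The Annals of Statistics* **45**, 2218–2247.

Leja, F. (1957). Sur certaines suites liées aux ensembles plans et leur application à la représentation conforme. *Annales Polonici Mathematici* **4**, 8–13.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *The Annals of Statistics* **41**, 1204–1231.

Qin, Y. and Li, W. (2016). Testing the order of a population spectral distribution for high-dimensional data. *Computational Statistics and Data Analysis* **95**, 75–82.

Rao, N. R., Mingo, J. A., Speicher, R. and Edelman, A. (2008). Statistical eigen-inference from large Wishart matrices. *The Annals of Statistics* **36**, 2850–2885.

Schott, J. R. (2006). A high-dimensional test for the equality of the smallest eigenvalues of a covariance matrix. *Journal of Multivariate Analysis* **97**, 827–843.

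Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Providence, RI: American Mathematical Society.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics* **15**, 97–109.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics* **48**, 1981–2007.

Yata, K. and Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. *Journal of Multivariate Analysis* **105**, 193–215.
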